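# QUANTUM SPEEDUPS IN LINEAR PROGRAMMING VIA SLOWLY GROWING GIBBS WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that a quantum computer can solve a linear program with $m$ constraints and $n$ variables in time $\widetilde O(\sqrt{m+n}\,\gamma^{2.25})$. Here $\gamma=Rr/\varepsilon$, where $\varepsilon$ is the additive error and $R,r$ bound the primal and dual optimal solutions. This bound and its version for zero-sum games are the main results announced in *Quantum Speedups in Linear Programming via Sublinear Multi-Gibbs Sampling*. That paper derives them from a Gibbs sampling bound sublinear in the inverse temperature, which we show to be false. Our proof keeps the usual linear cost and changes the outer iteration. Small best-response steps stop every Gibbs weight from growing quickly, so one proposal distribution serves many rounds. The only quantum algorithms needed are amplitude amplification, amplitude estimation and maximum finding.

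## 1 INTRODUCTION

A linear program (LP) asks for the minimum of a linear function over a polyhedron. LPs are solvable in polynomial time (Khachiyan, 1980), and at moderate accuracy they can be solved without reading most of the input. The usual route is through matrix games. Grigoriadis & Khachiyan (1995) find an $\varepsilon$-approximate equilibrium of an $m\times n$ game in time $\widetilde O((m+n)/\varepsilon^2)$ by repeatedly sampling from Gibbs distributions.

Quantum computers draw these samples faster. Li et al. (2019) and van Apeldoorn & Gilyén (2019) reduced the dimension factor to $\sqrt{m+n}$, with exponents $4$ and $3$ on $1/\varepsilon$. Bouland et al. (2023) and Gao et al. (2023) reached exponent $2.5$ by sharing work among samples. Recently, Sannia et al. (2026) obtained $\widetilde O((m+n)/\varepsilon^{4/3})$ queries by estimating all payoffs explicitly, which is preferable in low dimension.

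The paper named in the abstract, cited below as QSLP, announces exponent $2.25$. Its argument rests on a sampler that returns $k$ Gibbs samples in dimension $n$ at inverse temperature $\beta$ with $\widetilde O(\beta^{3/4}\sqrt{nk})$ queries. The construction combines consistent amplitude estimation, multiple-maxima finding, block-encoding arithmetic, Chebyshev approximation and quantum singular value transformation (QSVT). A regret theorem and an LP reduction are then imported from earlier work.

The proof given here uses none of that machinery and includes its own convergence analysis and reductions. The closest earlier work is Bouland et al. (2023), whose method of learning a proposal distribution from past samples we adopt and reprove.

### 1.1 OUR RESULT

**Theorem 1.1** (Informal version of Corollary 4.3). *An $\varepsilon$-approximate Nash equilibrium of an $m\times n$ zero-sum game with bounded entries can be found in quantum time $\widetilde O(\sqrt{m+n}/\varepsilon^{2.25})$.*

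**Theorem 1.2** (Informal version of Corollary 4.4). *An $\varepsilon$-feasible and $\varepsilon$-optimal solution of an LP can be found in quantum time $\widetilde O(\sqrt{m+n}\,\gamma^{2.25})$.*

These are Theorems 1.1 and 1.2 of QSLP, in the same computational model, without its restriction that $1/\varepsilon$ or $\gamma$ be $\widetilde O((m+n)^2)$. Table 1 lists the earlier bounds.

We do not prove the sampler theorem of QSLP (its Theorem 3.2, which its Appendix C calls the main theorem), because that statement is false. Appendix D gives a counterexample with $n=2$ and identifies the faulty lemma. We know of no earlier valid proof of Theorems 1.1 and 1.2.

Table 1: Solvers for zero-sum games

| Approach | Type | Complexity |
|---|---|---|
| Grigoriadis & Khachiyan (1995) | Classical | $\widetilde O((m+n)/\varepsilon^2)$ |
| Li et al. (2019) | Quantum | $\widetilde O(\sqrt{m+n}/\varepsilon^4)$ |
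| van Apeldoorn & Gilyén (2019) | Quantum | $\widetilde O(\sqrt{m+n}/\varepsilon^3)$ |
| Bouland et al. (2023) | Quantum | $\widetilde O(\sqrt{m+n}/\varepsilon^{2.5}+1/\varepsilon^3)$ |
| Gao et al. (2023), for operator norm at most 1 | Quantum | $\widetilde O(\sqrt{m+n}/\varepsilon^{2.5})$ |
| Sannia et al. (2026) | Quantum | $\widetilde O((m+n)/\varepsilon^{4/3})$ queries |
| Announced in QSLP, proved here | Quantum | $\widetilde O(\sqrt{m+n}/\varepsilon^{2.25})$ |

### 1.2 MAIN TECHNIQUES

Ignore logarithms and let $N\approx m+n$. The solvers with exponent $2.5$ can be viewed as running $1/\varepsilon$ rounds of $1/\varepsilon$ samples each. An upper bound on the Gibbs weights, called a *hint*, can be learned from $K\le N$ samples. It lowers the cost of a further sample to $\varepsilon^{-1}\sqrt{N/K}$. However, a weight may double in one round, so hints expire quickly and only $K=1/\varepsilon$ is affordable.

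**Braking by best responses.** We use the exponential potential of Grigoriadis & Khachiyan (1995) for a skew-symmetric game. A weight grows quickly when its action earns a large payoff against the current strategy. By skew-symmetry, that same action is a descent direction for the potential.

So whenever some payoff exceeds a constant times $\sqrt\varepsilon$, we replace the round by a step of length about $\sqrt\varepsilon$ along that action. The drop in potential pays for this round. Now no weight ever grows by more than a factor $e^{O(\sqrt\varepsilon)}$ per round. A hint lasts $\varepsilon^{-1/2}$ rounds, we can afford $K=\varepsilon^{-3/2}$, and the total cost becomes

$$\varepsilon^{-2}\cdot\varepsilon^{-1}\sqrt{N\varepsilon^{3/2}}=\sqrt N\,\varepsilon^{-9/4}.$$

The braking step is the greedy coordinate step of boosting (Freund & Schapire, 1997). The remaining rounds take a linearized extragradient step (Nemirovski, 2004), with batch sizes as in Gao et al. (2023). Best responses were also combined with multiplicative weights by Fasoulakis et al. (2021), for last-iterate convergence. The new point here is their use to prolong the life of a hint.

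**Sampling by random shifts.** We estimate each exponent only to constant accuracy, after adding a random shift. The error then has almost the same law for every index, so its effect cancels on normalization. This replaces QSVT. Random shifts are a known way to debias phase estimation (Linden & de Wolf, 2022; van Apeldoorn et al., 2023), and Sannia et al. (2026) use them to estimate payoffs.

## 2 PRELIMINARIES

### 2.1 NOTATIONS

We write $\Delta_N$ for the probability simplex, $\mathbf e_j$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. Products, functions and inequalities of vectors are entrywise. For distributions $p$ and $q$, let $\chi^2(q\|p)=\sum_i(q_i-p_i)^2/p_i$.

Fix $N\ge3$, a matrix $\mathbf B\in[-1,1]^{N\times N}$ with $\mathbf B^{\mathsf T}=-\mathbf B$, and $\delta\in(0,1/64]$. Eventually $\delta=\Theta(\sqrt\varepsilon)$. For $x\ge0$, define

$$Z(x)=\sum_i e^{(\mathbf Bx)_i},\qquad p(x)=e^{\mathbf Bx}/Z(x).$$

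For a sufficiently large absolute constant $C$, set

$$\Lambda=C\ln(N/\delta),\qquad T=\lceil 2\delta^{-2}\ln N\rceil,\qquad k=\lceil2\delta^{-2}\Lambda\rceil.$$

The notation $\widetilde O$ hides factors polylogarithmic in the dimension and the inverse accuracy.

### 2.2 QUANTUM COMPUTATION

**Input Model.** As in QSLP, the input entries have finite precision and can be queried in superposition.

**QRAM.** Also as in QSLP, memory is written classically and read in superposition. A nonnegative vector $z$ is *stored* if it is held in a binary tree of partial sums (Grover & Rudolph, 2002; Kerenidis & Prakash, 2017). Each of the following then takes time $\widetilde O(1)$: initializing $z$ to a constant vector, changing an entry, reading an entry or $\|z\|_1$, and preparing $\sum_i\sqrt{z_i/\|z\|_1}\,|i\rangle$.

**Complexity Measure.** Time counts gates, queries, memory accesses and classical operations. We call a failure probability or total variation error *negligible* if it is at most $\mathrm{poly}(N/\delta)\,e^{-\Lambda}$. All our circuits have polynomial size, so rounding real numbers to $\widetilde O(1)$ floating-point bits has negligible effect.

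We make polynomially many subroutine calls and abort any run that exceeds its time bound. For large $C$, all negligible errors add up to at most $\delta^2$. We therefore omit them from intermediate statements.

### 2.3 BASIC QUANTUM ALGORITHMS

**Theorem 2.1** (Maximum finding; Dürr & Høyer, 1996). *The position of a largest entry in a list of length $N$ can be found with probability at least $1/2$ using $O(\sqrt N)$ queries and $\widetilde O(\sqrt N)$ further gates.*

**Theorem 2.2** (Amplitude amplification and estimation; Brassard et al., 2002, Theorems 3, 11 and 12). *Suppose that measuring the output of a circuit gives an index and a flag, and that the flag accepts with probability $a$.*

1. *If $a\ge a_0>0$, then $O(1/\sqrt{a_0})$ calls to the circuit and its inverse produce an accepted index with constant probability. Its law is that of the original index conditioned on acceptance.*
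2. *For an integer $P\ge1$, $O(P)$ calls produce $\tilde a$ such that $|\tilde a-a|\le2\pi\sqrt a/P+\pi^2/P^2$ with probability at least $8/\pi^2$. The law of $\tilde a$ depends only on $a$ and $P$.*

We always repeat these procedures $O(\Lambda)$ times to reduce the failure probability to $e^{-\Lambda}$. In part 2 we take the median, whose law still depends on the circuit only through $a$.

**Lemma 2.3** (Payoff estimation). *Fix $\beta\ge\eta>0$. Given a stored $z$ with $\|z\|_1\le\beta$, an index $i$ and a shift $s\in[-\beta,\beta]$, one can estimate $\tau=(\mathbf Bz)_i+s$ within $\eta$ in time $\widetilde O(\beta/\eta)$. The law of the estimate depends only on $\tau$.*

*Proof.* Draw $j$ from $z/\|z\|_1$, or take any $j$ if $z=0$. Accept with probability $\frac12+(\|z\|_1B_{ij}+s)/(4\beta)$. The overall acceptance probability is $\frac12+\tau/(4\beta)$. Apply Theorem 2.2(2). $\square$

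## 3 MULTI-GIBBS SAMPLING ALGORITHM

This section first draws one sample with the help of a hint, and then supplies samples along a whole trajectory. The proofs are in Appendix A.

### 3.1 SAMPLING WITH A HINT

**Definition 3.1.** A stored vector $h$ is a *$\rho$-hint* for $x$ if $h_i\ge e^{(\mathbf Bx)_i+1}$ for all $i$ and $\|h\|_1\le\rho Z(x)$.

---

**Algorithm 1** $\mathsf{Trial}(x,h)$: one trial of rejection sampling

**Input:** A stored $x$ with $\|x\|_1\le\beta:=2T$, and a hint $h$.

1. Draw $i$ from $h/\|h\|_1$, and draw $s$ uniformly from $[-\beta,\beta]$.
2. Estimate $(\mathbf Bx)_i+s$ within $1$ by Lemma 2.3. Subtract $s$ and call the result $\hat u$.
3. Output $i$, and accept with probability $\min\{1,e^{\hat u}/h_i\}$.

---

**Lemma 3.1.** *Let $x$ be stored with $\|x\|_1\le2T$, and let $h$ be a $\rho$-hint for $x$, where $\rho\le\mathrm{poly}(N/\delta)$ is known. There is a distribution $q$ with*

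$$\chi^2(q\|p(x))\le\delta^2,\qquad q\ge e^{-2}p(x),$$

*from which a fresh sample can be drawn in time $\widetilde O(T\sqrt\rho)$. In the same time one can compute $\widetilde Z\in[Z(x)/6,\,6Z(x)]$.*

### 3.2 SAMPLING ALONG SLOW STEPS

**Definition 3.2.** A step from $x$ to $x+d$ is *slow* if $d\ge0$ has at most $k$ nonzero entries and

$$\|d\|_1\le2,\qquad \mathbf Bd\le16\delta\,\mathbf 1,\qquad Z(x+d)\ge e^{-16\delta}Z(x).$$

**Theorem 3.2.** *Let $x_0=0,x_1,\dots,x_{T-1}$ be revealed one step at a time, where each step may depend on earlier samples. As long as all steps so far have been slow, one can draw at each time $t$ a batch of $k$ samples that, given the past, are independent with a common law $q_t$ satisfying $\chi^2(q_t\|p(x_t))\le\delta^2$. The total time is $\widetilde O(\sqrt N\,\delta^{-9/2})$.*

## 4 COMPUTING THE NASH EQUILIBRIUM OF ZERO-SUM GAMES

### 4.1 THE SETUP

For $\mathbf A\in[-1,1]^{m\times n}$, the *gap* of $(x,y)\in\Delta_m\times\Delta_n$ is $\max_j(\mathbf A^{\mathsf T}x)_j-\min_i(\mathbf Ay)_i$. A pair with gap at most $\varepsilon$ is an *$\varepsilon$-approximate Nash equilibrium*. We first treat the skew-symmetric game $\mathbf B$, where the task is to find $z\in\Delta_N$ making $\max_i(\mathbf Bz)_i$ small.

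### 4.2 QUANTUM MULTIPLICATIVE WEIGHT UPDATE WITH BRAKING

---

**Algorithm 2** Multiplicative weight update with braking

**Input:** An oracle for $\mathbf B$, and the parameter $\delta$.

Start from $x=0$ and repeat the following $T$ times.

1. Draw a batch of $k$ samples at $x$ by Theorem 3.2, and let $y$ be its empirical distribution.
2. Find a largest entry $w_j$ of $w=\mathbf By$ by Theorem 2.1.
3. **Brake.** If $w_j>5\delta$, set $d=\delta\mathbf e_j$.
4. **Advance.** Otherwise, for each $i$ in the support of $y$, compute $\tilde w_i\in[-1,1]$ within $\delta$ of $w_i$ by Lemma 2.3, and set $d_i=y_i(1+\tilde w_i)$. All other entries of $d$ are zero.
5. Set $x\leftarrow x+d$.

**Output:** $z=x/\|x\|_1$.

---

The next two statements are proved in Appendix B.

**Lemma 4.1.** *Suppose that a round uses independent samples from some $q$ with $\chi^2(q\|p(x))\le\delta^2$. Then its step is slow. Moreover:*

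- *a brake satisfies $Z(x+d)\le(1-\delta^2)Z(x)$;*
- *an advance satisfies $Z(x+d)\le(1+572\delta^2)Z(x)$ and $\|d\|_1\ge1/2$.*

**Theorem 4.2.** *Algorithm 2 runs in time $\widetilde O(\sqrt N\,\delta^{-9/2})$. With probability at least $1-\delta^2$, it returns $z\in\Delta_N$ with at most $Tk$ nonzero entries and $\mathbf Bz\le1146\,\delta^2\,\mathbf 1$.*

A classical symmetrization, proved in Appendix C, extends this to all games.

**Corollary 4.3.** *For every $\mathbf A\in[-1,1]^{m\times n}$ and $\varepsilon\in(0,1/2)$, a quantum algorithm finds an $\varepsilon$-approximate Nash equilibrium with probability at least $1-\varepsilon/100$ in time $\widetilde O(\sqrt{m+n}/\varepsilon^{9/4})$. Both strategies are returned as classical lists of $\widetilde O(\varepsilon^{-2})$ nonzero entries.*

### 4.3 APPLICATION: LINEAR PROGRAM SOLVER

Consider the primal and dual programs

$$\mathrm{Opt}=\min\{c^{\mathsf T}x:\mathbf Ax\le b,\ x\ge0\}=\max\{-b^{\mathsf T}y:\mathbf A^{\mathsf T}y\ge-c,\ y\ge0\}.$$

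We use the standard normalization behind the reduction in QSLP. The entries of $\mathbf A\in\mathbb R^{m\times n}$ and $c$ lie in $[-1,1]$. There are optimal solutions $x^*,y^*$ with $\|x^*\|_1\le R$ and $\|y^*\|_1\le r$, for known $R,r\ge1$.

**Corollary 4.4.** *For every $\varepsilon\in(0,1/2)$, a quantum algorithm finds, with probability at least $2/3$, a vector $x\ge0$ with $\mathbf Ax\le b+\varepsilon\mathbf 1$ and $|c^{\mathsf T}x-\mathrm{Opt}|\le\varepsilon$. Its running time, including queries to $\mathbf A$, $b$ and $c$, is $\widetilde O(\sqrt{m+n}\,(Rr/\varepsilon)^{9/4})$.*

## A PROOF OF THE SAMPLING ALGORITHM

*Proof of Lemma 3.1.* Write $u=\mathbf Bx$, $p=p(x)$ and $\beta=2T$. Let $\xi_\tau$ be the error of the estimator in Algorithm 1 when the true value is $\tau$, clipped to $[-1,1]$. By Lemma 2.3, its law depends only on $\tau$. For $|\lambda|\le\beta$, define

$$\psi(\lambda)=\frac1{2\beta}\int_{\lambda-\beta}^{\lambda+\beta}\mathbb E\,e^{\xi_\tau}\,d\tau.$$

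The integrand lies in $[1/e,e]$. Hence $\psi$ takes values in $[1/e,e]$ and is Lipschitz with constant $e/(2\beta)$.

Except with probability $e^{-\Lambda}$ we have $|\hat u-u_i|\le1$. In that case clipping changes nothing and $e^{\hat u}\le h_i$. So, up to negligible error, the trial outputs $i$ and accepts with probability $e^{u_i}\psi(u_i)/\|h\|_1$. Put $\bar\psi=\sum_ip_i\psi(u_i)\in[1/e,e]$. The acceptance probability and the law of an accepted index are

$$a=\frac{\bar\psi\,Z(x)}{\|h\|_1}\ge\frac1{e\rho},\qquad q_i=\frac{p_i\,\psi(u_i)}{\bar\psi}\ge e^{-2}p_i.$$

With its measurements deferred, the trial is a circuit of size $\widetilde O(T)$. By Theorem 2.2, $\widetilde O(\sqrt\rho)$ calls give a sample from $q$, or an estimate $\tilde a$ within a factor $2$ of $a$. Since $2e<6$, we may take $\widetilde Z=\tilde a\|h\|_1$.

It remains to bound $\chi^2$. The Lipschitz bound and the identity $u_i=\ln p_i+\ln Z(x)$ give

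$$\chi^2(q\|p)=\frac{\operatorname{Var}_{i\sim p}\psi(u_i)}{\bar\psi^2}\le\frac{e^4}{4\beta^2}\operatorname{Var}_{i\sim p}(u_i)\le\frac{e^4}{4\beta^2}\sum_ip_i\ln^2p_i.$$

The terms with $p_i\ge N^{-2}$ sum to at most $4\ln^2N$. Every other term is at most $3\sqrt{p_i}\le3/N$. The sum is therefore at most $7\ln^2N$. As $\beta\ge4\delta^{-2}\ln N$, we obtain $\chi^2(q\|p)\le6\delta^4\le\delta^2$. $\square$

*Proof of Theorem 3.2.* Slow steps keep $\|x_t\|_1\le2T$, and keeping $x_t$ stored costs $\widetilde O(Tk)=\widetilde O(\delta^{-4})$ in total.

**Case $N\ge\delta^{-3}$.** We learn hints from samples, following Bouland et al. (2023). Let $L=\lfloor1/(16\delta)\rfloor$ and $K=\lceil\delta^{-3}\rceil$. Begin with $h=e\mathbf 1$, which is an $e$-hint for $x_0$. All samples are drawn by Lemma 3.1 with the current hint.

Whenever $L$ divides $t$, compute $\widetilde Z$ at $x_t$ and draw $K$ extra samples there. Let $K_i$ be the number of times $i$ occurs, and replace the hint by

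$$h_i=48e^4\,\widetilde Z\,(K_i+\Lambda)/K.$$

This vector is constant outside the sampled indices, so storing it takes time $\widetilde O(K)$.

We check that it is a hint for every $x_{t'}$ with $t\le t'\le t+L$, which includes the next replacement. Let $q$ be the law of the extra samples. If $Kq_i\ge8\Lambda$, the Chernoff bound gives $\Pr[K_i<Kq_i/2]\le e^{-Kq_i/8}\le e^{-\Lambda}$. We may therefore assume $Kq_i\le8(K_i+\Lambda)$ for all $i$. Over $L$ slow steps each exponent rises by at most $1$, so

$$e^{(\mathbf Bx_{t'})_i+1}\le e^2Z(x_t)\,p(x_t)_i\le6e^4\,\widetilde Z\,q_i\le h_i.$$

Slowness also gives $\widetilde Z\le6Z(x_t)\le6eZ(x_{t'})$. Hence $\|h\|_1\le\rho Z(x_{t'})$ with

$$\rho=288e^5(1+N\Lambda/K)=\widetilde O(N\delta^3).$$

We invoke Lemma 3.1 at most $Tk+\lceil T/L\rceil(K+1)=\widetilde O(\delta^{-4})$ times. Each call costs $\widetilde O(T\sqrt\rho)=\widetilde O(\sqrt N\,\delta^{-1/2})$, which gives the stated total.

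**Case $N<\delta^{-3}$.** Here we can afford to track every exponent. We use the binary decomposition of prefix sums (Fenwick, 1994), applied to noisy sums as in Dwork et al. (2010). Keep all the vectors $x_t$, and let $\ell(t)$ be the largest power of two dividing $t$.

Set $\tilde u_0=0$. For $t\ge1$, use Lemma 2.3 to estimate each entry of $\mathbf B(x_t-x_{t-\ell(t)})$ within $\delta/(4\log_2(2T))$. Add the result to $\tilde u_{t-\ell(t)}$ to obtain $\tilde u_t$. Since $\|x_t-x_{t-\ell(t)}\|_1\le2\ell(t)$, this takes time $\widetilde O(N\ell(t)/\delta)$.

The vector $\tilde u_t$ is a sum of one estimate per nonzero binary digit of $t$, so $\|\tilde u_t-\mathbf Bx_t\|_\infty\le\delta/4$. Sample classically from $q_t\propto e^{\tilde u_t}$. All ratios $q_{t,i}/p(x_t)_i$ lie in $[e^{-\delta/2},e^{\delta/2}]\subseteq[1-\delta,1+\delta]$, and thus $\chi^2(q_t\|p(x_t))\le\delta^2$.

Each power of two contributes at most $T$ to $\sum_{t\le T}\ell(t)$, so this sum is $\widetilde O(T)$. The total time is $\widetilde O(N\delta^{-3}+\delta^{-4})$. This is within the stated bound because $\sqrt N<\delta^{-3/2}$. $\square$

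## B PROOF OF THE MAIN THEOREM

We use Bernstein's inequality in the following form. The average of $k$ independent copies of a random variable $X\in[-1,1]$ lies within $\sqrt{2\Lambda\,\mathbb EX^2/k}+4\Lambda/(3k)$ of $\mathbb EX$, except with probability $2e^{-\Lambda}$.

*Proof of Lemma 4.1.* Write $p=p(x)$, $v=\mathbf Bp$ and $g=\mathbf Bd$. For a vector $f$, put $\sigma(f)=\langle p,f^2\rangle^{1/2}$, and abbreviate $\sigma=\sigma(v)$. The definition of $Z$ and skew-symmetry give

$$\frac{Z(x+d)}{Z(x)}=\langle p,e^g\rangle,\qquad\langle p,g\rangle=-\langle d,v\rangle,\qquad\langle p,v\rangle=\langle y,w\rangle=0.$$

**Accuracy of the batch.** Fix $f\in[-1,1]^N$. Cauchy–Schwarz gives $|\langle q-p,f\rangle|\le\delta\sigma(f)$. The same bound for $f^2$ gives $\langle q,f^2\rangle\le(\sigma(f)+\delta)^2$. Since $\Lambda/k\le\delta^2/2$, Bernstein's inequality yields $|\langle y-q,f\rangle|\le\delta\sigma(f)+2\delta^2$. Hence, outside a negligible event,

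$$|\langle y-p,f\rangle|\le2\delta\sigma(f)+2\delta^2.$$

Apply this to the $N$ rows of $\mathbf B$ and to $f=(v+v^2)/2$, which satisfies $|f|\le|v|$. These vectors are fixed before the batch is drawn. We obtain

$$\|w-v\|_\infty\le3\delta,\qquad\langle y,v+v^2\rangle\ge\sigma^2-4\delta\sigma-4\delta^2.\tag{1}$$

**Brake.** Here $\|g\|_\infty\le\delta$, so the step is slow. By (1), $v_j>2\delta$. Using $e^g\le1+g+g^2$, we get

$$\langle p,e^g\rangle\le1-\delta v_j+\delta^2\le1-\delta^2.$$

**Advance.** Now $w\le5\delta\mathbf 1$. Since $\langle y,w\rangle=0$, the positive and negative parts of $w$ have equal $y$-averages, so $\langle y,|w|\rangle\le10\delta$. It follows that

$$\|d-y\|_1=\langle y,|\tilde w|\rangle\le11\delta,\qquad\langle y,|v|\rangle\le13\delta.$$

In particular $\frac12\le\|d\|_1\le2$ and $\|g-w\|_\infty\le11\delta$. Therefore

$$g\le16\delta\mathbf 1,\qquad\|g-v\|_\infty\le14\delta.\tag{2}$$

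Jensen's inequality gives $\langle p,e^g\rangle\ge e^{\langle p,g\rangle}\ge e^{-14\delta}$. Also $d\ge0$, because $\tilde w_i\ge-1$. So the step is slow.

For the upper bound, note that $|\tilde w_i-v_i|\le4\delta$ on the support of $y$. With (1), this gives

$$\langle d,v\rangle=\langle y,v+v^2\rangle+\langle y,(\tilde w-v)v\rangle\ge\sigma^2-4\delta\sigma-56\delta^2.$$

Taylor's theorem gives $e^s\le1+s+\frac23s^2$ for all $s\le\frac14$. By (2) this applies to every entry of $g$, and $\sigma(g)\le\sigma+14\delta$. Thus

$$\begin{aligned}\langle p,e^g\rangle&\le1-\sigma^2+4\delta\sigma+56\delta^2+\tfrac23(\sigma+14\delta)^2\\&=1+572\delta^2-\tfrac13(\sigma-34\delta)^2\ \le\ 1+572\delta^2.\qquad\square\end{aligned}$$

*Proof of Theorem 4.2.* If all earlier steps were slow, Theorem 3.2 supplies the next batch, and Lemma 4.1 makes the next step slow. By induction both apply in every round, with total failure probability at most $\delta^2$.

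Let $x$ be the final vector and $T_+$ the number of advances. Since $x\ge0$ is nonzero and $\langle x,\mathbf Bx\rangle=0$, some entry of $\mathbf Bx$ is nonnegative. Using $Z(0)=N$, Lemma 4.1 and $\delta^2T>\ln N$, we find

$$0\le\max_i(\mathbf Bx)_i\le\ln Z(x)\le\ln N+572\delta^2T_+-\delta^2(T-T_+)\le573\,\delta^2T_+.$$

As $T_+\le2\|x\|_1$, the output satisfies $\mathbf Bz\le1146\,\delta^2\mathbf 1$. Each round adds at most $k$ indices to its support.

Sampling takes time $\widetilde O(\sqrt N\,\delta^{-9/2})$ by Theorem 3.2. An entry of $w$ is an average of $k$ matrix entries, so line 2 costs $\widetilde O(k\sqrt N)$ per round. Line 4 makes at most $\min\{k,N\}\le\sqrt{kN}$ estimates, at cost $\widetilde O(1/\delta)$ each. Over $T$ rounds, these two lines cost only $\widetilde O(\sqrt N\,\delta^{-4})$. $\square$

## C FROM SYMMETRIC GAMES TO LINEAR PROGRAMMING

*Proof of Corollary 4.3.* We use the symmetrization of Gale et al. (1950). Let $M_{ij}=(A_{ij}+3)/4\in[\frac12,1]$, $N=m+n+1$, and

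$$\mathbf B=\begin{pmatrix}0&-\mathbf M&\mathbf 1\\\mathbf M^{\mathsf T}&0&-\mathbf 1\\-\mathbf 1^{\mathsf T}&\mathbf 1^{\mathsf T}&0\end{pmatrix}.$$

Put $\theta=\varepsilon/128$ and apply Theorem 4.2 with $\delta^2=\theta/1146$. Split the output as $(z',z'',s)$, and let $\mu=\|z'\|_1$ and $\nu=\|z''\|_1$. Then

$$\mathbf Mz''\ge(s-\theta)\mathbf 1,\qquad\mathbf M^{\mathsf T}z'\le(s+\theta)\mathbf 1,\qquad\nu-\mu\le\theta.$$

The first two inequalities imply $s\le\nu+\theta$ and $\mu\le2(s+\theta)$. Hence $1=\mu+\nu+s\le4\nu+5\theta$. Since $\theta\le1/25$, we get $\nu\ge1/5$ and $\mu\ge\nu-\theta\ge4/25$. The gap of $(z'/\mu,z''/\nu)$ in the game $\mathbf M$ is therefore at most

$$\frac{s+\theta}\mu-\frac{s-\theta}\nu=\frac{s(\nu-\mu)+\theta(\mu+\nu)}{\mu\nu}\le\frac\theta{\mu\nu}\le32\theta.$$

Its gap in $\mathbf A$ is four times its gap in $\mathbf M$, hence at most $\varepsilon$. The time, sparsity and failure bounds follow from Theorem 4.2. $\square$

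*Proof of Corollary 4.4.* As in van Apeldoorn & Gilyén (2019), we search over the objective value. Let $\eta=\varepsilon/(2r)$, $X=\{x\ge0:\|x\|_1\le R\}$ and $\bar b_i=\min\{b_i,R\}$. Since $\|\mathbf Ax^*\|_\infty\le R$, we have $\mathbf Ax^*\le\bar b$ and $|\bar b_i|\le R$. For $\alpha\in[-R,R]$, define

$$F_\alpha(x)=\max\Big\{c^{\mathsf T}x-\alpha,\ \max_i(\mathbf Ax-\bar b)_i\Big\}.$$

The set $X$ is the convex hull of $0,R\mathbf e_1,\dots,R\mathbf e_n$. So minimizing $F_\alpha/(2R)$ over $X$ is the minimizing player's problem in an $(n+1)\times(m+1)$ game with entries in $[-1,1]$. Apply Corollary 4.3 with accuracy $\eta/(2R)=1/(4\gamma)$. It returns $x_\alpha\in X$ with $F_\alpha(x_\alpha)\le\min_XF_\alpha+\eta$.

This vector has $\widetilde O(\gamma^2)$ nonzero entries, so maximum finding evaluates $F_\alpha(x_\alpha)$ in time $\widetilde O(\sqrt m\,\gamma^2)$. Accept $\alpha$ if the value is at most $\eta$. Every $\alpha\ge\mathrm{Opt}$ is accepted, because then $F_\alpha(x^*)\le0$.

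Since $|\mathrm{Opt}|\le R$, bisection on $[-R,R]$ maintains an accepted upper endpoint and a lower endpoint at most $\mathrm{Opt}$. After $O(\log\gamma)$ calls, all correct with probability at least $2/3$, it finds an accepted $\alpha\le\mathrm{Opt}+\eta$. Then $x=x_\alpha$ satisfies $\mathbf Ax\le b+\eta\mathbf 1$ and $c^{\mathsf T}x\le\mathrm{Opt}+2\eta$. Finally, dual feasibility gives

$$c^{\mathsf T}x\ge-\langle y^*,\mathbf Ax\rangle\ge-\langle y^*,b\rangle-r\eta=\mathrm{Opt}-\varepsilon/2.\qquad\square$$

## D A COUNTEREXAMPLE TO SUBLINEAR MULTI-GIBBS SAMPLING

Nothing above depends on this appendix. In QSLP, a vector $u\in[0,\beta]^n$ is given by an *amplitude-encoding*: a unitary that, on index $i$, produces a designated flag with amplitude $\sqrt{u_i/\beta}$. Its Theorem 3.2 assumes

$$1\le\frac{k\log(k/\varepsilon)}{\beta^{1/2}\log^{1/2}(n/\varepsilon)\log(1/\varepsilon)}\le n.\tag{3}$$

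It asserts that $\widetilde O(\beta^{3/4}\sqrt{nk})$ queries then yield, with probability $1-\varepsilon$, $k$ samples from a law within total variation distance $\varepsilon$ of $e^u/\|e^u\|_1$. The samples are drawn independently, as the application to games requires.

**Proposition D.1.** *For $n=2$, $\varepsilon=1/\beta$ and $1600\le k\le\beta/100$, this task requires $\Omega(\beta\sqrt k)$ queries, even under the promise $\|u\|_1\le\beta$.*

*Proof.* We apply the hybrid argument (Bennett et al., 1997) to a two-point instance, similar to the one Wang & Zhang (2023) use for a single Gibbs state. Let

$$u=(\beta/4,\ \beta/4),\qquad u'=(\beta/4+40/\sqrt k,\ \beta/4).$$

The first index has Gibbs probability $1/2$ under $u$ and at least $1/2+8/\sqrt k$ under $u'$. By Chebyshev's inequality, comparing its frequency in $k$ exact samples with $1/2+4/\sqrt k$ identifies the input with error at most $1/64$. The sampler's inaccuracies add at most $(k+1)/\beta\le1/50$ to this error.

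Encode each vector by a controlled rotation through the angle $\arccos\sqrt{u_i/\beta}$. The two oracles differ by $O(1/(\beta\sqrt k))$ in operator norm. After $Q$ queries, the two final states differ by $O(Q/(\beta\sqrt k))$. Distinguishing them forces $Q=\Omega(\beta\sqrt k)$. $\square$

For $n=2$, $\varepsilon=1/\beta$ and large $\beta$, condition (3) holds for some $k=\Theta(\sqrt{\beta\log\beta})$. The asserted bound $\widetilde O(\beta^{3/4}\sqrt k)$ then contradicts Proposition D.1.

The error enters through Lemma 2.4 of QSLP. As used in its Lemma C.2, it converts a block-encoding of $H/\sqrt6$ into one of $H$ with $O(1)$ queries whenever $\|H\|\le1$, and the output is exact if the input is. Take the scalars $H=1$ and $H=1-\tau$. The two input unitaries can be chosen $O(\tau)$ apart. But unitaries with top-left entries $1$ and $1-\tau$ are at least $\sqrt{2\tau}$ apart. The conversion therefore needs $\Omega(\tau^{-1/2})$ queries, which is unbounded as $\tau\to0$.
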